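# Exploratory Causal Inference Modulo a Lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized trial may record images or text without anyone knowing which outcomes the treatment changes. Exploratory causal inference searches for these outcomes in a neural representation, but still relies on annotation to measure the effects. We show when annotation is unnecessary. If binary outcomes enter the representation additively, the treatment moves every unit by a vector of a lattice, and the two arms coincide modulo that lattice. We prove that, for almost every response mechanism, the two arms determine the lattice. This identifies the number of outcomes and, when their directions are incoherent, each direction and each average treatment effect. The outcomes may depend on each other and on an unknown background, and neither clusters nor dedicated neurons are needed. Under conditions on the support, identification persists when the additive representation is an unknown nonlinear function of the data. We then introduce *Effect Lattice Search*, which overcounts the outcomes with probability at most $\alpha$ at every sample size. Under regularity conditions it yields root-$n$ confidence intervals, with variance arbitrarily close to the semiparametric bound.

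## 1 Introduction

Mencattini, Cadei and Locatello (2025) ask whether a trial can reveal its own outcomes. They embed the raw measurements with a foundation model, decompose the embeddings with a sparse autoencoder (SAE), and select affected neurons by Neural Effect Search. Their consistency theorem assumes that every outcome has a principal neuron, and that conditioning on these neurons removes all remaining contrast. They single out identifiability as their strongest assumption, and conclude that effect estimation and uncertainty quantification still require labels.

Two questions therefore remain. Do the data determine how many things the treatment changed, and which ones? Can an effect be reported on its natural scale, with a confidence interval, although the outcome was never defined or annotated?

> **Motivating Example.** A treatment makes some ants groom, and grooming shifts the embedding of a recording by an unknown vector $v$. The arms differ in mean by $\tau v$, which does not separate the effect $\tau$ from the length of $v$. Grooming also depends on posture and position, which are visible in the embedding, so methods that assume independent noise do not apply. Yet the treatment moves each recording by exactly $-v$, $0$ or $v$. If the embedding space is rolled into a cylinder of circumference $v$, the two arms become identical. The widest cylinder with this property reveals $v$, and hence $\tau$.

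We develop this observation for any number of dependent outcomes. Our contributions are:

- We **identify the unknown outcomes and their effects from one trial** through the *effect lattice*, and show that the remaining ambiguity is unavoidable (Theorems 3.1 and 3.2).
- We **extend identification to an unknown nonlinear representation** (Theorem 3.3).
- We give **inference without labels**: finite-sample control of overcounting, asymptotically normal effect estimates, and a matching efficiency bound (Theorems 4.1 and 4.2).

## 2 Unknown Outcomes in Randomized Controlled Trials

**Notation.** For $U\in\mathbb R^{d\times k}$ of rank $k$, let $U^+=(U^\top U)^{-1}U^\top$, $\operatorname{vol}U=\det(U^\top U)^{1/2}$, and
$$\Lambda_U=U\mathbb Z^k,\qquad \Lambda_U^\perp=\{\xi\in\mathbb R^d:U^\top\xi\in2\pi\mathbb Z^k\}.$$
A vector $x$ lies in $\Lambda_U$ exactly when $e^{i\xi\cdot x}=1$ for all $\xi\in\Lambda_U^\perp$. A *wave* of frequency $\xi$ is one of the functions $\cos(\xi\cdot h)$ and $\sin(\xi\cdot h)$.

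**The trial.** We use the causal graph of Mencattini et al. Each unit has a latent background $W$ and latent potential outcomes $Y(0),Y(1)\in\{0,1\}^r$, with $r$ unknown. The *response* is $p_t(y\mid w)=\Pr(Y(t)=y\mid W=w)$. The treatment $T$ is independent of these variables and equals $t$ with probability $\pi_t\in(0,1)$. We observe independent copies of $T$ and $X=g(Y(T),W)$. The target is
$$\tau=\mathbb E[D],\qquad D=Y(1)-Y(0).$$
A statistic is *balanced* if it has the same law in both arms.

**The graph alone identifies nothing.** It is natural to define the ground truth as the coarsest description of the effect. Without further structure, one bit always suffices.

**Proposition 2.1 (One-bit collapse).** *Suppose the laws of $X$ in the two arms are distinct and nonatomic. Then $X$ can be recoded, invertibly up to null sets, as $(Y',W')$ with $Y'\in\{0,1\}$ and $W'$ balanced. The effect on $Y'$ is the total variation distance between the arms.*

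*Proof.* Let $S_+$ and $S_-$ be the sets where the treated density is larger and smaller than the control density. The positive and negative parts of the difference of the two laws are nonatomic and have equal mass. Hence a measure isomorphism $\iota:S_+\to S_-$ carries the first to the second. Take $Y'=\mathbf 1_{S_+}(X)$, with $W'=\iota(X)$ on $S_+$ and $W'=X$ elsewhere. The two parts cancel in the law of $W'$. ∎

## 3 Exploratory Causal Inference via the Effect Lattice

**Linear representations.** Let $H\in\mathbb R^d$ be an embedding of $X$ with finite mean. Write $P_t$ for its law in arm $t$, and $\mu=P_1-P_0$. The structure we add is the linear representation hypothesis (Park et al., 2024), imposed on each unit.

**Definition 3.1 (Explanation).** An *explanation* of $(P_0,P_1)$ consists of a matrix $V=[v_1\cdots v_r]$ of rank $r$ and random variables $N\in\mathbb R^d$ and $Y(0),Y(1)\in\{0,1\}^r$ such that
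$$H(t)=N+VY(t)\sim P_t,\qquad t=0,1.\tag{1}$$
Its *effect lattice* is $\Lambda_V$.

Here $N=N(W)$ is the contribution of the background. Its law is unknown, and its dependence with the outcomes is unrestricted. Every coordinate of $H$ may respond to every outcome, and $H$ need not determine $Y$.

> **The lattice principle.** Under (1), $H(1)\equiv H(0)\pmod{\Lambda_V}$ for every unit. So $H$ modulo $\Lambda_V$ is balanced, however entangled the representation and however large the effect.

In particular, the phase $e^{i\xi\cdot H}$ is balanced for all $\xi\in\Lambda_V^\perp$. Identification rests on the converse.

**Definition 3.2 (Faithfulness and incoherence).** An explanation is *faithful* if $e^{i\xi\cdot H}$ is balanced only for $\xi\in\Lambda_V^\perp$. It is *incoherent* if $2\sum_{l\ne k}|v_k\cdot v_l|<|v_k|^2$ for every $k$.

Incoherence is automatic for one outcome. For two directions of equal length, it allows every angle strictly between $60^\circ$ and $120^\circ$.

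**Theorem 3.1 (Identification by the effect lattice).** *Fix an explanation with matrix $V$ and effect $\tau$.*

*(a) If it is faithful, every other explanation satisfies $V=V'A$ and $\tau'=A\tau$ for an integer matrix $A$ of rank $r$. Thus $r$ is the least number of outcomes in any explanation, and $\Lambda_V$ is the intersection of all their lattices.*

*(b) If it is incoherent, $V$ is the unique basis of $\Lambda_V$ minimizing $\sum_k|v_k|^2$, up to order and signs. Under both conditions, $(P_0,P_1)$ therefore determines $r$ and the pairs $(v_k,\tau_k)$, up to order and the relabelings $Y_k\mapsto1-Y_k$.*

*(c) Part (a) is sharp. Suppose $N$ has a Lipschitz log-density, and take $W=N$ with $p_0$ bounded away from zero. Every $V'$ with $\Lambda_{V'}\supseteq\Lambda_V$ belongs to an explanation once $\sup|p_1-p_0|$ is small enough.*

*Proof sketch.* A rival explanation balances all frequencies in $\Lambda_{V'}^\perp$, so faithfulness and duality give $\Lambda_V\subseteq\Lambda_{V'}$. The difference in means then gives the effects. For (c), each true displacement is replaced by a chain of steps in the finer lattice. See Appendix A.1.

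**Challenge: accidental cancellation.** Faithfulness must exclude a continuum of frequencies at once, while the background is free to influence the outcomes. We show that it fails only exceptionally. Fix any integer $s\ge0$. We say that a property holds for *almost every response* if, starting from any response bounded away from zero, it holds with probability one after adding the random perturbation (4) to $p_1$. That perturbation can be made arbitrarily small in $C^s$ norm.

**Theorem 3.2 (Almost every trial is faithful).** *For every $V$ and every background satisfying Assumption A.1, model (1) is faithful for almost every response.*

*Proof sketch.* A phase with $\xi\notin\Lambda_V^\perp$ changes when some outcome changes. Unless it is locally constant in the background, its balance imposes about $2^j$ independent equations on the perturbation at scale $2^{-j}$. This outweighs the number of frequencies distinguishable at that scale. See Appendix A.2.

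Section 6 verifies faithfulness directly in standard models.

**When the representation is unknown.** The available foundation model may not satisfy (1). It is enough that some representation does. Suppose $X\in\mathbb R^p$ has compact support $\mathcal X$. A *smooth explanation* is a $C^\infty$ map $\Phi:\mathbb R^p\to\mathbb R^d$, injective on $\mathcal X$, together with an explanation of the two laws of $\Phi(X)$. Both $\Phi$ and $d$ are unknown. With $\mathcal K$ the support of $N$, the explanation is

- *overlapping* if $\mathcal K$ is connected and meets $\mathcal K+v_k$ for every $k$;
- *anchored* if $\mathcal K\cap(n_*+\Lambda_V)=\{n_*\}$ for some $n_*\in\mathcal K$.

Overlap says that each outcome is ambiguous for some measurement. An anchor is one background value that cannot be confused with another. Both conditions hold if $d>r$ and $\mathcal K$ is any ball of diameter at least $\max_k|v_k|$.

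**Theorem 3.3 (Identification under unknown nonlinear mixing).** *Under Assumption A.1, suppose $\Phi(g(y,w))=N(w)+Vy$ is an overlapping smooth explanation. For almost every response, every anchored smooth explanation of the same trial satisfies*
$$\Phi'(g(y,w))=\Phi'(g(0,w))+V'Ay\quad\text{for all }y,w,\qquad\tau'=A\tau.$$
*Here $A$ has entries in $\{0,\pm1\}$, with at most one nonzero entry per row and at least one per column. If the true explanation is also anchored, it has the fewest outcomes among anchored explanations. All those with equally few have the same counterfactual edits and the same effects, up to order and signs.*

*Proof sketch.* Generic non-cancellation forces a change of $y$ to move $\Phi'$ by a vector of $\Lambda_{V'}$. Connectedness makes this vector independent of the background, and overlap makes it linear in $y$. At the anchor, the resulting integer map must send one unit cube into another. See Appendix A.3.

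A rival can therefore duplicate an outcome or add an unaffected one, but it cannot omit, merge or rescale an effect. Overlap cannot be dropped. If the sets $\mathcal K+Vy$ are disjoint, a smooth map can permute them and replace $Y_2$ by $Y_1\oplus Y_2$. In this model, imperfect measurement is what distinguishes the individual outcomes.

## 4 Effect Lattice Search

We return to a given embedding satisfying (1). Let $n_t\geq1$ be the arm sizes, $n=n_0+n_1$, and let $\hat\mu$ be the difference of the empirical laws. We measure imbalance modulo a candidate lattice with a periodized Gaussian kernel:
$$K_U(z)=\sum_{a\in\mathbb Z^k}e^{-|z-Ua|^2/2},\qquad\|\mu\|_U^2=\iint K_U(h-h')\,d\mu(h)\,d\mu(h').$$
Let $\mathcal V_k$ be the set of $d\times k$ matrices with singular values in $[1/M,M]$, where $M$ is chosen so that $V\in\mathcal V_r$. The case $k=0$ is the lattice $\{0\}$. Put
$$\epsilon_n=(1/n_0+1/n_1)^{1/2}\big(1+\sqrt{2\log(1/\alpha)}\big).$$

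**Algorithm 1: Effect Lattice Search (ELS).**

1. Call $U\in\mathcal V_k$ *accepted* if $\|\hat\mu\|_U\le K_U(0)^{1/2}\epsilon_n$.
2. Let $\hat r$ be the first $k\in\{0,\dots,d\}$ with an accepted matrix. If there is none, return $\hat r=\infty$.
3. Take an accepted $U\in\mathcal V_{\hat r}$ of largest volume. Let $\tilde V$ be a basis of $\Lambda_U$ with the least sum of squared lengths.
4. Return $\hat r$, $\tilde V$ and $\tilde\tau=\tilde V^+\int h\,d\hat\mu(h)$.

**Theorem 4.1 (Validity and consistency of ELS).**

*(a) At every sample size, with or without faithfulness, $\Pr(\hat r>r)\le\alpha$.*

*(b) If the explanation is faithful and $r\ge1$, the gap $\gamma=\min_{k<r}\min_{U\in\mathcal V_k}\|\mu\|_U$ is positive. If also $|H|\le B$, then, given the arm sizes, $\Pr(\hat r=r)\ge1-2\alpha$ whenever*
$$2(1+4M)^{r/2}e^{2B^2}\epsilon_n<\gamma.$$

*(c) Suppose the explanation is faithful and incoherent, $\alpha\to0$ and $\log(1/\alpha)=o(n)$. Then $\Pr(\hat r=r)\to1$, and $(\tilde V,\tilde\tau)\to(V,\tau)$ in probability, up to order and signs.*

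*Proof sketch.* Overcounting requires rejecting the true lattice, which is a single test. One Hilbert-space average controls the sampling error of all candidates, with no factor depending on $d$. The only balancing lattices of rank $r$ refine $\Lambda_V$, and a proper refinement has at most half its volume. See Appendix A.4.

**Confidence intervals.** We refine ELS by the generalized method of moments (GMM). Draw $z_1,z_2,\dots$ once from the standard Gaussian law on $\mathbb R^d$. For a fixed $m$, let $w_U(h)$ list the waves with frequencies
$$2\pi(U^+)^\top a+(I-UU^+)z_j,\qquad a\in\{-m,\dots,m\}^{\hat r},\quad j\le m.$$
If $\hat r=d$, drop $z_j$ and keep one of each pair $\pm a\neq0$. Define
$$R_n(U,\theta)=\int\big(w_U(h),\,U^+h\big)\,d\hat\mu(h)-(0,\theta).$$
Let $\hat S=\sum_t(n/n_t)\hat S_t$, where $\hat S_t$ is the sample covariance of the integrand at $\tilde V$ in arm $t$. The final estimate $(\hat V,\hat\tau)$ is a stationary point of $R_n^\top\hat S^{-1}R_n$ closest to $(\tilde V,\tilde\tau)$.

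To describe its variance, fix $c\in\mathbb R^r$. Call $\varphi$ a *pseudo-label* if $\varphi(h+v_k)=\varphi(h)+c_k$ for all $k$. Its error $\varphi(H)-c\cdot Y=\varphi(N)$ is unaffected by treatment, so its difference in means is unbiased for $c\cdot\tau$. Define
$$\sigma_*^2(c)=\min\left\{\frac{\operatorname{Var}_{P_1}\varphi}{\pi_1}+\frac{\operatorname{Var}_{P_0}\varphi}{\pi_0}\;:\;\varphi\text{ a pseudo-label},\ \ \mathbb E[\nabla\varphi(N)D^\top]=0\right\}.\tag{2}$$
The constraint makes $\varphi$ insensitive to first-order errors in $V$. For nonsmooth $\varphi$ it is read in the weak form (7).

**Theorem 4.2 (Efficient inference without labels).** *Assume the conditions of Theorem 4.1(c) and Assumptions A.2 and A.3.*

*(a) For every sufficiently large fixed $m$, after matching order and signs,*
$$\sqrt n\,c\cdot(\hat\tau-\tau)\Rightarrow\mathcal N(0,\sigma_m^2(c)).$$
*The usual GMM variance estimate is consistent, and $\sigma_m^2(c)\downarrow\sigma_*^2(c)$ as $m\to\infty$.*

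*(b) If $N$ has an everywhere positive density, no regular estimator in model (1) has asymptotic variance below $\sigma_*^2(c)$.*

*(c) Suppose a linear probe exists: $CV=I$ and $|CN-b|_\infty\le\frac12-\eta$ almost surely, for some unknown $C$, $b$ and $\eta>0$. Then $\sigma_*^2(c)$ is at most the asymptotic variance of the difference in means computed from the true labels $c\cdot Y$.*

*Proof sketch.* GMM solves (2) over a growing space of waves. Conversely, perturbing the response and the background shows that every influence function comes from a pseudo-label, and perturbing $V$ gives the constraint. For (c), a smoothly rounded probe is feasible in (2). See Appendix A.5.

**Discussion.** Mencattini et al. show that neuron-wise testing eventually reports every entangled neuron. Theorem 4.1(a) excludes such overcounting for all sample sizes, effect sizes and degrees of leakage. It also tolerates misspecification: if $\mathbb E|H(t)-N-VY(t)|\le\eta$, it holds with $\epsilon_n+2\eta$ in place of $\epsilon_n$. An SAE remains useful for naming the directions $\hat v_k$, but the guarantees do not depend on it.

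## 5 Related Works

**Unstructured and hidden outcomes.** Mencattini et al. (2025) recover principal neurons for outcomes, and Cadei et al. (2026) do so for effect modifiers. Wibisono and Wang (2026) target the bounded feature with the largest contrast. Their population solution is the bit $Y'$ of Proposition 2.1, which does not separate individual outcomes. Guo et al. (2026) obtain root-$n$ inference for a hidden outcome from three conditionally independent proxies and a known outcome support. We need neither, and assume additivity in some representation.

**Mixtures with unknown noise.** The closest identification result we know is due to Tosh, Zhang and Tansey (2025). They identify a scalar shift and the fraction of treated units receiving it, when responders and non-responders share a noise law. This corresponds to $d=r=1$ and $Y(0)=0$, with $N$ independent of $Y(1)$. Other results use symmetric noise (Bordes et al., 2006) or dependent regimes (Gassiat and Rousseau, 2016), again with noise independent of the latent class. We share their use of characteristic functions. Reduction modulo a lattice is what permits the edge $W\to Y$.

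**Causal representations.** Guarantees based on interventions typically use a number of environments that grows with the number of latent variables, linearly in Rajendran et al. (2024) and logarithmically in Lee et al. (2026). For discrete latent variables, Zhang et al. (2026) restrict which measurements depend on which variables. Ahuja et al. (2024) identify the block that stays invariant across environments. We use two environments and identify the outcomes that change.

**Borrowed tools.** Estimating an effect by aligning two samples goes back to Hodges and Lehmann (1963), and searching for a quantum with waves to Kendall (1974). Our notion of genericity follows Meek (1995) and Hunt et al. (1992). Ahuja et al. also combine random environments with covering arguments. Manring and Huang (2026) exploit a decoder smoother than the latent law, as Theorem 3.3 does. Nearly orthogonal lattice bases are studied by Neelamani et al. (2007). Our test is a maximum mean discrepancy test (Gretton et al., 2012), and approaching an efficiency bound by GMM is due to Chamberlain (1987).

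## 6 Worked Examples

Write $\Delta(\xi)=\int e^{i\xi\cdot h}d\mu(h)$. The phase $e^{i\xi\cdot H}$ is balanced exactly when $\Delta(j\xi)=0$ for all integers $j$.

### 6.1 Independent Background

Suppose $N$ is independent of the outcomes and its characteristic function has no zeros. Then faithfulness fails **if and only if** $a\cdot Y\bmod p$ is balanced for some prime $p$ and some $a\in\mathbb Z^r\setminus p\mathbb Z^r$.

Indeed, dividing out the noise leaves the polynomial $q(\zeta)=\mathbb E\prod_k\zeta_k^{Y_k(1)}-\mathbb E\prod_k\zeta_k^{Y_k(0)}$, evaluated at $\zeta_k=e^{i\xi\cdot v_k}$. Failure means that $q$ vanishes on a nontrivial closed subgroup of the torus. Every such subgroup contains a subgroup of prime order, which gives the criterion. For $r=1$, faithfulness is simply $\tau\ne0$.

### 6.2 Outcome Driven by the Background

Let $r=1$, let $(N,Z)$ be centered and jointly Gaussian with $\operatorname{Var}Z=1$, and let $Y(t)=\mathbf 1\{Z<a_t\}$ with $|a_0|\ne|a_1|$. Up to a nonvanishing factor,
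$$\Delta(\xi)=(e^{i\xi\cdot v}-1)\int_{a_0}^{a_1}e^{i\omega z-z^2/2}\,dz,\qquad\omega=\operatorname{Cov}(\xi\cdot N,Z).$$
The integral is nonzero at $\omega=0$. Integration by parts shows that it is nonzero for all large $|\omega|$, since the two boundary terms have different moduli. If $e^{i\xi\cdot v}\ne1$, then $e^{ij\xi\cdot v}\ne1$ for infinitely many $j$. Every such model is therefore faithful.

### 6.3 The Price of Having No Labels

Let $r=1$ and $\tau\neq0$, with both outcome values possible in both arms. Let $N\sim\mathcal N(0,\Sigma)$ be nondegenerate and independent of the outcomes. Put $\kappa^2=v^\top\Sigma^{-1}v$, $x=4\pi^2/\kappa^2$ and $u(h)=v^\top\Sigma^{-1}h/\kappa^2$. The pseudo-label
$$\varphi=u-e^{x/2}\sin(2\pi u)/(2\pi)$$
is feasible in (2). In each arm its variance exceeds that of the true label by
$$\operatorname{Var}\varphi(N)=\frac{\sinh x-x}{4\pi^2}.\tag{3}$$

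| Separation $\kappa$ | Accuracy of the probe $\mathbf 1\{u>1/2\}$ | Excess variance (3) |
|---|---|---|
| 5 | 99.4% | 0.019 |
| 4 | 97.7% | 0.086 |
| 3 | 93.3% | 0.91 |

For comparison, a label of prevalence one half has variance $0.25$.

The exponential growth at low separation is unavoidable. Any feasible pseudo-label is $u-\psi$, with $\psi$ periodic along $v$ and $\mathbb E\,\partial_v\psi(N)=1$. Since $u(N)$ is independent of $N-u(N)v$, Cauchy–Schwarz gives $\operatorname{Var}\psi(N)\ge1/\mathcal I$, where $\mathcal I$ is the Fisher information of $u(N)\bmod1$. That variable has density $1+2\sum_{j\ge1}e^{-j^2x/2}\cos(2\pi ju)$, so $\mathcal I\sim8\pi^2e^{-x}$. As $\operatorname{Var}u(N)=x/(4\pi^2)$ is negligible in comparison, the optimal excess is asymptotic to $e^{4\pi^2/\kappa^2}/(8\pi^2)$ as $\kappa\to0$.

## 7 Conclusion

Binary outcomes move an additive representation in discrete steps, and randomization makes those steps detectable. One unlabeled trial can then determine how many outcomes changed, in which directions, and by how much.

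**Limitations.** Model (1) requires each outcome to shift all units by the same vector. This is stronger than the mean-level decomposition used by Mencattini et al., and it excludes continuous outcomes. Theorem 3.3 is an identification result, and our estimators require a given additive embedding. The limit theory keeps $d$ fixed and, for $r\ge2$, needs effects that vary with the background. ELS is a nonconvex search for which we give no running-time guarantee, and we have not tested it on real embeddings.

# Appendix

## A Proofs

### A.1 Identification by the effect lattice (Theorem 3.1)

**(a)** For $\xi\in\Lambda_{V'}^\perp$, the phase $e^{i\xi\cdot H}$ has the law of $e^{i\xi\cdot N'}$ in both arms. Faithfulness gives $e^{i\xi\cdot v_k}=1$ for all $k$. By duality $v_k\in\Lambda_{V'}$, so $V=V'A$ with $A$ integer and of rank $r$. Finally, $V'\tau'=\int h\,d\mu=V\tau=V'A\tau$, and $V'$ is injective.

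**(b)** Let $G=V^\top V$ and $s_k=G_{kk}-\sum_{l\ne k}|G_{kl}|$. Incoherence says $s_k>\sum_{l\ne k}|G_{kl}|$. For $a\in\mathbb Z^r$,
$$|Va|^2\ge\sum_ls_la_l^2+\sum_{l<l'}|G_{ll'}|\,(|a_l|-|a_{l'}|)^2.$$
Suppose $a_k\ne0$, and keep the term $s_ka_k^2\ge s_k$. For each $l\ne k$, keep $s_la_l^2>|G_{kl}|$ if $a_l\ne0$, and $|G_{kl}|a_k^2\ge|G_{kl}|$ otherwise. This gives $|Va|^2\ge G_{kk}$, with equality only for $a=\pm e_k$.

Any basis is $VA$ with $\det A=\pm1$. A nonzero term of the determinant matches the columns of $A$ to distinct rows in which they are nonzero. Summing the inequality over this matching proves the claim.

**(c)** Let $\nu$ be the law of $N$, and $\eta=\sup|p_1-p_0|$. Couple $Y(0)$ and $Y(1)$, given $N$, so that they differ with probability at most $2^r\eta$. Then
$$\mu=\sum_{y\ne y'}(\delta_{Vy'}-\delta_{Vy})*\nu_{yy'},\qquad0\le\nu_{yy'}\le2^r\eta\,\nu.$$
Join each $Vy$ to each $Vy'$ by a fixed path with steps $e\in\{\pm v'_l\}$. Telescoping gives $\mu=\sum_e(\delta_e-\delta_0)*\rho_e$, where each $\rho_e$ is a finite sum of fixed translates of the $\nu_{yy'}$.

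Fixed translates of $\nu$ are comparable to $\nu$, because its log-density is Lipschitz. Hence $\sum_e\rho_e\le C_1\eta\,\nu$ and $P_0\ge C_2\nu$, with positive constants independent of $\eta$. For small $\eta$ we can therefore move the part $\rho_e$ of $P_0$ by $e$, for every $e$, and leave the rest in place. This couples $P_0$ to $P_1$ with $H(1)-H(0)=V'D'$ and $D'\in\{0,\pm e_l\}$. Take $Y'(1)$ and $Y'(0)$ to be the positive and negative parts of $D'$, and $N'=H(0)-V'Y'(0)$. ∎

### A.2 Almost every trial is faithful (Theorem 3.2)

**Assumption A.1 (Background).** $W$ has a continuous positive density on an open set $\Omega\subseteq\mathbb R^q$ with finitely many components. The maps $N(\cdot)$ and $g(y,\cdot)$ are locally Lipschitz, and the response is bounded away from zero.

*Discussion.* The law of $N$ may be continuous, singular or finitely supported. One may also add independent noise with a nonvanishing characteristic function to $H$ without losing faithfulness, since the zeros of $\Delta$ do not change.

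**The perturbation.** Let $\mathcal Q_j$ be the closed dyadic cubes of side $2^{-j}$ contained in $\Omega\cap\{|w|\le j\}$. Let $b_Q$ be a fixed nonzero smooth bump, with values in $[0,1]$, rescaled to have support in the interior of $Q$. We add to $p_1(y\mid w)$ the function
$$\sum_{j\ge1}a_j\sum_{Q\in\mathcal Q_j}\sum_{y_1\ne y_2}\varepsilon_{Q,y_1,y_2}\,b_Q(w)\big(\mathbf 1\{y=y_1\}-\mathbf 1\{y=y_2\}\big),\qquad a_j=\eta\,2^{-j(s+1)}.\tag{4}$$
The coefficients $\varepsilon$ are independent and uniform on $[-1,1]$. The function sums to zero over $y$ and has $C^s$ norm $O(\eta)$, so the response remains valid for small $\eta>0$.

For a statistic $f$, put $F_y=f(g(y,\cdot))$ and $\|f\|_1=\sum_y\mathbb E|F_y(W)|$. In the next lemma, $\mu$ is the difference of the two laws of $X$, so $|\int f\,d\mu|\le\|f\|_1$.

**Lemma A.1.** *Let $\mathcal F$ be a countable union of classes of locally Lipschitz functions. Suppose each class has $\|\cdot\|_1$-covering numbers $\exp\{o(e^{-1/(s+q+2)})\}$ as the radius $e$ tends to zero. Then, for almost every response, $F_y$ does not depend on $y$ for any balanced $f\in\mathcal F$.*

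*Proof.* A *witness* is a tuple $(y,y',O,L)$, with $O\subset\Omega$ a closed ball of rational center and radius, and $L$ a positive integer. We say that $f$ has this witness if:

- $F_y$ is $L$-Lipschitz on $O$;
- $F_y$ oscillates by at least $1/L$ on the concentric ball of half the radius;
- the sets $F_y(O)$ and $F_{y'}(O)$ are at distance at least $1/L$.

**Step 1: One function with a witness.** Fix the witness and such an $f$. Let $j$ be large in terms of the witness alone, and put $\omega=L\sqrt q\,2^{-j}$. The image of the half ball contains $I=\lfloor1/(4L\omega)\rfloor$ values $t_i$ spaced $4\omega$ apart. Choose $Q_i\in\mathcal Q_j$ containing a preimage of $t_i$ in the half ball. Then $Q_i\subset O$ and $F_y(Q_i)\subset[t_i-\omega,t_i+\omega]$.

Let $\chi_i$ be $1/\omega$-Lipschitz, equal to one on this interval, and zero at distance $2\omega$ or more from $t_i$. It vanishes on $F_y(Q_l)$ for $l\ne i$, and on $F_{y'}(O)$. Condition on all coefficients except the $\varepsilon_{Q_i,y,y'}$. Then
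$$Z_i(f):=\int\chi_i\circ f\,d\mu=\text{constant}+\varepsilon_{Q_i,y,y'}\,a_j\,\mathbb E\,b_{Q_i}(W).$$
Moreover $\mathbb E\,b_{Q_i}(W)\ge c_O2^{-jq}$, with $c_O>0$ depending only on $O$. Setting $\lambda_j=c_Oa_j2^{-jq}/2$, independence gives
$$\Pr\big(|Z_i(f)|\le\lambda_j\text{ for all }i\big)\le2^{-I}.\tag{5}$$

**Step 2: All functions with a witness.** Fix one class. Cover its members having the witness by a net of such members, at radius $\omega\lambda_j\asymp2^{-j(s+q+2)}$. The net is deterministic and has $\exp\{o(2^j)\}$ elements. If a balanced $f'$ lies within this radius of a net element $f$, then
$$|Z_i(f)|=\Big|\int(\chi_i\circ f-\chi_i\circ f')\,d\mu\Big|\le\lambda_j\quad\text{for all }i.$$
By (5), a balanced member with this witness exists with outer probability at most $\exp\{o(2^j)\}2^{-I}$. This tends to zero, since $I\asymp2^j$. There are countably many classes and witnesses, so almost surely no balanced $f\in\mathcal F$ has a witness.

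**Step 3: Functions without a witness.** For such an $f$, both $F_y$ and $F_{y'}$ are constant near every point where they differ. By connectedness, if they differ somewhere in a component of $\Omega$, both are constant on that component. Any third $F_{y''}$ differs from one of them, so it is constant there too.

Components on which $F_y$ does not depend on $y$ contribute equally to both arms. Suppose there is another component, and let $t$ be a value taken there. Balance of the event $\{f(X)=t\}$ gives
$$\sum_c\big[\Pr(W\in\Omega_c,\,Y(1)\in C_c)-\Pr(W\in\Omega_c,\,Y(0)\in C_c)\big]=0,$$
where the $\Omega_c$ are components and some $C_c\subset\{0,1\}^r$ is nonempty and proper. There are finitely many equations of this form. Each is affine in the coefficients of (4), with some nonzero slope, so each has probability zero. ∎

**Proof of Theorem 3.2.** Apply the lemma with $g(y,w)=N(w)+Vy$ and $\mathcal F$ the set of all waves. Since $\mathbb E|N|<\infty$, a wave depends on its frequency in a Lipschitz way in $\|\cdot\|_1$. Waves with $|\xi|\le L$ thus have polynomial covering numbers. If $e^{i\xi\cdot H}$ is balanced, so are its real and imaginary parts. The lemma gives $e^{i\xi\cdot(N(w)+v_k)}=e^{i\xi\cdot N(w)}$ for all $k$, that is, $\xi\in\Lambda_V^\perp$. ∎

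### A.3 Unknown nonlinear mixing (Theorem 3.3)

**Step 1: Edits move the rival representation along its lattice.** A ball in $C^\beta$ of a cube in $\mathbb R^p$ has sup-norm covering numbers $\exp\{O(\delta^{-p/\beta})\}$ at radius $\delta$ (Kolmogorov and Tikhomirov, 1959). Take a cube containing $\mathcal X$ and an integer $\beta>p(s+q+2)$. Then Lemma A.1 applies to $\mathcal F=C^\infty(\mathbb R^p)$. Fix a response for which its conclusion holds.

Take any anchored smooth explanation. For $\xi\in\Lambda_{V'}^\perp$, the real and imaginary parts of $e^{i\xi\cdot\Phi'(X)}$ are smooth and balanced. The lemma and duality give
$$\Phi'(g(y,w))-\Phi'(g(0,w))\in\Lambda_{V'}\quad\text{for all }y,w.$$
By positivity of the response and compactness, $\Phi$ is a homeomorphism from $\mathcal X$ onto $\mathcal K+V\{0,1\}^r$. On the latter set, $\Psi=\Phi'\circ\Phi^{-1}$ is continuous and injective. Since $N(\Omega)$ is dense in $\mathcal K$, the map $z\mapsto\Psi(z+Vy)-\Psi(z)$ sends the connected set $\mathcal K$ into the discrete set $\Lambda_{V'}$. It is therefore a constant $V'a(y)$, with $a(y)\in\mathbb Z^{r'}$.

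**Step 2: Linearity.** Choose $z$ with $z,z+v_k\in\mathcal K$. For $y_k=0$, evaluate $\Psi(z+v_k+Vy)-\Psi(z)$ directly and through $z+v_k$. This gives $a(y+e_k)=a(y)+a(e_k)$, so $a(y)=Ay$ for an integer matrix $A$. No column is zero, because $\Psi$ is injective.

**Step 3: The anchor.** Let $n_*$ be the rival's anchor and $\mathcal K'$ the support of $N'$. Since $\Phi'(\mathcal X)\subseteq\mathcal K'+V'\{0,1\}^{r'}$,
$$\Phi'(\mathcal X)\cap(n_*+\Lambda_{V'})\subseteq n_*+V'\{0,1\}^{r'}.$$
The left side is nonempty, because some $(n_*,y')$ lies in the support of $(N',Y'(0))$. Write one of its points as $\Psi(z+Vy_0)$ with $z\in\mathcal K$. Then it contains $\Psi(z)+V'Ay$ for every $y\in\{0,1\}^r$. Each coordinate of $Ay$ therefore varies by at most one over the cube, which means $\sum_k|A_{lk}|\le1$ for every row $l$.

Taking differences of means gives $V'\tau'=V'A\tau$. The pattern of $A$ forces $r'\ge r$, and makes $A$ a signed permutation if $r'=r$. ∎

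### A.4 Validity and consistency of ELS (Theorem 4.1)

We condition on the assignments. By Poisson summation, $K_U$ is the Fourier transform of a finite positive measure $\rho_U$ whose support is $\Lambda_U^\perp$. Hence $\|\cdot\|_U$ is a Hilbert seminorm, and $\|\mu\|_U^2=\int|\Delta|^2d\rho_U$. In particular $\|\mu\|_V=0$. Since $\Lambda_U^\perp$ is closed under integer multiples, faithfulness and duality give
$$\|\mu\|_U=0\iff\Lambda_U\supseteq\Lambda_V.\tag{6}$$

**Step 1: One test.** Consider a Hilbert-valued feature of norm at most $\kappa$. The norm of its integral against $\hat\mu-\mu$ has mean at most $\kappa(1/n_0+1/n_1)^{1/2}$. Replacing one observation in arm $t$ changes this norm by at most $2\kappa/n_t$. By McDiarmid's inequality, it exceeds $\kappa\epsilon_n$ with probability at most $\alpha$. Taking $\kappa^2=K_V(0)$ shows that $V$ is accepted with probability at least $1-\alpha$. This proves (a).

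For the claim on misspecification, pairing $a$ with $-a$ gives $K_V(z)\ge K_V(0)e^{-|z|^2/2}$. The feature map of $K_V$ is therefore $K_V(0)^{1/2}$-Lipschitz, and $\|\mu\|_V\le2\eta K_V(0)^{1/2}$.

**Step 2: All lattices at once.** Let $k(h,h')=e^{-|h-h'|^2/2}$, with features $k_h$. Let $\|\cdot\|_*$ be the seminorm of the kernel $e^{4h\cdot h'}k(h,h')$. For a signed measure $\lambda$ of bounded support,
$$\iint e^{-|h-h'-z|^2/2}\,d\lambda\,d\lambda=e^{-|z|^2/2}\Big\langle\int e^{z\cdot h}k_h\,d\lambda,\int e^{-z\cdot h}k_h\,d\lambda\Big\rangle.$$
The function $e^{z\cdot h}$ is the section at $z/4$ of the kernel $e^{4h\cdot h'}$, and has squared norm $e^{|z|^2/4}$. So $e^{|z|^2/4}e^{4h\cdot h'}-e^{z\cdot h}e^{z\cdot h'}$ is positive semidefinite, and remains so after multiplication by $k$. Both vectors in the inner product thus have squared norm at most $e^{|z|^2/4}\|\lambda\|_*^2$. Summing over $z\in\Lambda_U$ gives
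$$\|\lambda\|_U^2\le\|\lambda\|_*^2\sum_ae^{-|Ua|^2/4}\le(1+4M)^r\|\lambda\|_*^2$$
for all candidates $U$ of rank at most $r$. Likewise, $K_U(0)\le(1+4M)^r$.

The gap $\gamma$ is positive by (6), continuity in $U$ and compactness. If $|H|\le B$, Step 1 gives $\|\hat\mu-\mu\|_*\le e^{2B^2}\epsilon_n$ with probability at least $1-\alpha$. Under the stated inequality, no candidate of rank below $r$ is then accepted. Together with (a), this proves (b).

**Step 3: Consistency.** For general $H$, split $\hat\mu-\mu$ at $|h|=B$. The inner part tends to zero uniformly over candidates of rank at most $r$, by Step 2. The seminorm of the outer part is at most $(1+4M)^{r/2}$ times its total variation, which is asymptotically at most $2\sum_tP_t(|H|>B)$. Letting $B\to\infty$ gives $\sup_U\|\hat\mu-\mu\|_U\to0$ in probability.

Since $\epsilon_n\to0$ and $\alpha\to0$, with probability tending to one $V$ is accepted and $\hat r=r$. The selected $U$ then satisfies $\|\mu\|_U=o_p(1)$ and $\operatorname{vol}U\ge\operatorname{vol}V$. By compactness and (6), it approaches the set of $U'\in\mathcal V_r$ with $\Lambda_{U'}\supseteq\Lambda_V$ and $\operatorname{vol}U'\ge\operatorname{vol}V$.

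The ratio $\operatorname{vol}V/\operatorname{vol}U'$ is the index of $\Lambda_V$ in $\Lambda_{U'}$, so this set consists of finitely many bases of $\Lambda_V$. Hence some basis of $\Lambda_U$ converges in probability to $V$. Incoherence is an open condition, so by Theorem 3.1(b) that basis equals $\tilde V$ up to order and signs, with probability tending to one. The law of large numbers gives $\tilde\tau\to V^+V\tau=\tau$. ∎

### A.5 Efficient inference without labels (Theorem 4.2)

**Assumption A.2 (Regularity).** $\mathbb E|N|^2<\infty$, and $\Pr(Y(t)=y\mid N)>0$ for all $t,y$. The pair $(Y(t),N)$ has a density $f_{t,y}(z)$ whose square root is continuously differentiable in $z$, with square-integrable gradient.

**Assumption A.3 (Heterogeneity).** If $\Gamma\in\mathbb R^{d\times r}$ satisfies $\mathbb E[\nabla\psi(N)\cdot\Gamma D]=0$ for every wave $\psi$ with frequency in $\Lambda_V^\perp$, then $\Gamma=0$.

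*Discussion.* Assumption A.3 holds in Section 6.3. It fails if $r\ge2$ and $\mathbb E[D\mid N]$ is constant. Under Assumption A.1, when $N$ has a density, it holds for almost every response, as follows.

By Fourier inversion, the hypothesis extends to all smooth compactly supported $\psi$ on $\mathbb R^d/\Lambda_V$. Choose cubes $Q_1,\dots,Q_r$ whose images under $N$ are small and disjoint in this quotient. For each $k$, choose $d$ test functions that equal the local coordinates near $N(Q_k)$ and vanish near the other images. This gives a square linear system for $\Gamma$. The coefficient $\varepsilon_{Q_k,e_k,0}$ of (4) enters only the $k$-th diagonal block, through a positive multiple of the identity. The determinant is thus a nonzero polynomial in these $r$ coefficients, and is almost surely nonzero.

**Standard results used.** We use the following facts (Newey and McFadden, 1994, Section 3; Bickel et al., 1993; van der Vaart, 1998, Lemma 7.6 and Theorem 25.20).

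- **GMM.** Suppose $\sqrt nR_n\Rightarrow\mathcal N(0,S)$ at the true parameter, and $\hat S\to S\succ0$. Suppose the Jacobian of $R_n$ converges locally uniformly to a continuous limit whose true value $J$ has full column rank. Then consistent stationary points are asymptotically normal with covariance $(J^\top S^{-1}J)^{-1}$, and its plug-in estimate is consistent.
- **Scores.** A location family with the smoothness of Assumption A.2 is differentiable in quadratic mean. This property passes to statistics, whose scores are the conditional expectations of the original score. Along such a path, the derivative of $\mathbb E\psi$ is $\mathbb E[\psi\cdot\text{score}]$ whenever $\mathbb E\psi^2$ is locally bounded.
- **Convolution theorem.** For a linear space of scores, the asymptotic variance of a regular estimator is at least the smallest variance of a gradient of the parameter.

**Step 1: The weak constraint.** Let $\bar P$ be the common law of $H$ modulo $\Lambda_V$, and let $\ell=(V^+)^\top c$. The square-integrable pseudo-labels are the functions $\varphi(h)=\ell\cdot h-\psi(h)$ with $\psi\in L^2(\bar P)$.

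Let $s_t^\Gamma$ be the score of $P_t$ along $V+\varepsilon\Gamma$, with the latent law fixed. Then $L_\Gamma(\psi)=\mathbb E_{P_1}[\psi s_1^\Gamma]-\mathbb E_{P_0}[\psi s_0^\Gamma]$ is continuous on $L^2(\bar P)$ and linear in $\Gamma$. For smooth periodic $\psi$ with bounded gradient,
$$L_\Gamma(\psi)=\frac d{d\varepsilon}\Big|_{0}\mathbb E\big[\psi(N+\varepsilon\Gamma Y(1))-\psi(N+\varepsilon\Gamma Y(0))\big]=\mathbb E[\nabla\psi(N)\cdot\Gamma D].$$
The weak form of the constraint in (2) is therefore
$$L_\Gamma(\psi)=\ell\cdot\Gamma\tau\quad\text{for all }\Gamma.\tag{7}$$

**Step 2: Asymptotic normality.** Let $\mathcal W_m$ be the span of the entries of $w_V$. Almost surely, their frequencies are nonzero and distinct up to sign. Over all $m$, and together with their negatives and zero, they are dense in $\Lambda_V^\perp$. By uniqueness of Fourier transforms, $\bigcup_m\mathcal W_m$ is dense in $L^2(\bar P)$ modulo constants. The entries of $(w_V(h),V^+h)$ are analytic and linearly independent modulo constants. Since $H$ has a density, $S\succ0$.

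For $U=V+\Gamma$ and $\xi\in\Lambda_U^\perp$,
$$\Delta(\xi)=\mathbb E\big[e^{i\xi\cdot N}\big(e^{-i\xi\cdot\Gamma Y(1)}-e^{-i\xi\cdot\Gamma Y(0)}\big)\big].$$
So the population moment of a wave $\psi$ has derivative $-L_\Gamma(\psi)$ at $V$. The last block, $U^+V\tau-\theta$, has derivative $-V^+\Gamma\tau-\dot\theta$. By Assumption A.3 and density, the subspaces $\{\Gamma:L_\Gamma=0\text{ on }\mathcal W_m\}$ decrease to $\{0\}$. They equal $\{0\}$ from some $m_0$ on, and then $J$ has full column rank.

Consequently $(V,\tau)$ is an isolated zero of the population moments, and the minimizer of the sample criterion over a small fixed ball is a consistent stationary point. As $(\tilde V,\tilde\tau)$ is consistent, so is a stationary point closest to it. The criterion is unchanged by reordering outcomes or changing their signs. Derivatives of the integrand are locally bounded by a multiple of $|h|$, so the uniform law of large numbers and the central limit theorem verify the GMM conditions.

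**Step 3: The limiting variance.** For any vector $e$,
$$e^\top(J^\top S^{-1}J)^{-1}e=\min\{x^\top Sx:J^\top x=-e\}.$$
Take $e=(0,c)$. The constraint forces the last block of $x$ to equal $c$. Writing the wave part of $x$ as $-\psi$, the rest of the constraint is (7). Thus $\sigma_m^2(c)$ is the minimum in (2) over $\psi\in\mathcal W_m$.

The unrestricted problem is a projection onto a nonempty closed affine set, so it has a minimizer. Approximate that minimizer by elements of $\bigcup_m\mathcal W_m$. The errors in the $dr$ continuous constraints (7) tend to zero. They can be removed by vanishing corrections from $\mathcal W_{m_0}$, on which the constraint map is onto. Hence $\sigma_m^2(c)\downarrow\sigma_*^2(c)$, which proves (a).

**Step 4: The lower bound.** Write a gradient of $c\cdot\tau$ as $T\varphi_1(H)/\pi_1-(1-T)\varphi_0(H)/\pi_0$, with $\varphi_t$ centered under $P_t$. Consider three kinds of paths in model (1). They can be run simultaneously, so their scores generate a linear space of scores.

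1. Multiply the law of $Y(t)$ given $N$ by $1+\varepsilon b(Y(t),N)$, with $b$ bounded and conditionally centered. The gradient identity gives $\mathbb E[(\varphi_t(H(t))-c\cdot Y(t))\,b]=0$. So $\varphi_t(H(t))-c\cdot Y(t)$ is a function of $N$. By positivity, $\varphi_t(z+Vy)=\varphi_t(z)+c\cdot y$ for every $y$ and almost every $z$. Each $\varphi_t$ is therefore a pseudo-label.
2. Multiply the law of $N$ by $1+\varepsilon b(N)$, with $b$ bounded and centered. The identity gives $\mathbb E[(\varphi_1-\varphi_0)(N)\,b(N)]=0$, so $\varphi_1-\varphi_0$ is constant.
3. Move $V$ to $V+\varepsilon\Gamma$. This leaves $\tau$ fixed, and the identity becomes (7).

Conversely, every pseudo-label satisfying (7) gives a gradient after centering in each arm. The smallest variance of a gradient is thus (2), and the convolution theorem proves (b).

**Step 5: Linear probes.** Let $\varrho$ be smooth, with $\varrho(u+1)=\varrho(u)+1$ and $\varrho=0$ on $[-\frac12+\frac\eta2,\frac12-\frac\eta2]$. Put $\varphi(h)=\sum_kc_k\,\varrho((Ch-b)_k)$. This is a pseudo-label with $\nabla\varphi(N)=0$ and $\varphi(H)=c\cdot Y$ almost surely. It is feasible in (2), where its objective value is the variance of the labeled estimator. This proves (c). ∎
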